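# Logarithmic regret for distributed online optimisation in networks that gossip only gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a network whose nodes average their accumulated gradients and never transmit their decisions. Shen, Li, Fang and Dong claimed logarithmic regret for such a network, but their proof uses an averaging of decisions that the algorithm does not perform. We ask whether any decision rule attains this rate, and show that one does. The nodes perturb their decisions so that the resulting gradients reveal where they are. For smooth, strongly convex losses, the global regret is $O(\log T)$, which is optimal in the horizon $T$. Without smoothness, the nominal and global regrets are $O(\log T\log\log T)$. These bounds are polynomial in the dimension, and a simpler rule has dimension-free global regret $O(\log^2T)$ for smooth losses. We also determine the price of this protocol: the least worst-case cumulative network error compatible with global regret $R$ is $\sqrt{T/R}$, up to a factor $O(\log T)$.

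## 1 | INTRODUCTION

In distributed online optimisation, each node sees its own losses and is judged on those of the whole network. The simplest way to share information is to average accumulated gradients with a weight matrix $W$:

$$z_{i,t}=\sum_{j=1}^nW_{ij}\,(z_{j,t-1}+g_{j,t}),\qquad z_{i,0}=0. \tag{1}$$

This protocol underlies distributed dual averaging [2, 3] and the distributed online conditional gradient method [4]. To our knowledge, the best regret proved for it is $O(\sqrt T)$ [3], even for strongly convex losses.

The gossip methods with logarithmic rates also transmit decisions. Yan et al. [5] average the iterates, and Tsianos and Rabbat [6] restart the gossiped variable at the current iterate. The nearly optimal methods of Wan et al. [7] and Yang et al. [8] gossip $g_{i,t}-\mu x_{i,t}$, where $\mu$ is the modulus of strong convexity.

Shen et al. [1] are an exception. Their nodes exchange only gradient information (their Steps 7–8, which we read as (1)) and keep their quadratic regularisers private. They state an $O(\log T)$ regret bound. However, the proof of their Lemma 3 replaces $\sum_jW_{ij}x_{j,t}$ by $x_{i,t}$, and nothing in the algorithm justifies this. Section 4 shows that a privately regularised leader can have linear regret, because an early disagreement is never corrected.

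This leaves a natural question: **do the messages (1) contain enough information for logarithmic regret?** With a different protocol, such as relaying every time-stamped gradient, the nodes could run identical copies of one learner. Here the protocol is given, and every sum that a node sees carries an error of its own.

The main contributions are as follows.

1. For smooth, strongly convex losses, we obtain global regret $O(\log T)$ from (1). Without smoothness, both regrets are $O(\log T\log\log T)$ (Theorem 2).
2. For smooth losses, we obtain global regret $O(\log^2T)$ with no dependence on the dimension (Theorem 1).
3. Every deterministic rule with global regret $R$ has worst-case cumulative network error $\Omega(\sqrt{T/R})$ (Theorem 3), and Theorem 1 nearly matches this. Thus the usual proof through an $O(1/t)$ network error is unavailable for every such rule.

Several ideas come from other areas. Signalling through actions goes back to Witsenhausen [10]. Sending a residual with increasing gain follows Schalkwijk and Kailath [11] and resembles recursive regularisation [12]. Rounding against noisy feedback is related to [13], and our saturating penalty to funnel control [14]. Shifted grids [15] and chains of indistinguishable executions [16] are classical. Ahn et al. [9] study the related offline question of reproducibility under inexact gradients.

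Section 2 gives the problem and the algorithms, Section 3 analyses the regret, Section 4 proves the negative results, and Section 5 concludes.

**Notations and Terminologies:** Norms are Euclidean, $\Pi$ is the projection onto the feasible set $\mathcal K\subset\mathbb R^d$, and $\log$ has base 2. The *spread* of a quantity $w$ held by every node is $\operatorname{sp}(w)=\max_{i,j}\|w_i-w_j\|$. We write $C$ for absolute constants and $C_d$ for constants bounded by a polynomial in $d$. Both may change from line to line.

## 2 | PROBLEM STATEMENT AND ALGORITHMS

### 2.1 | Distributed online convex optimisation

At round $t$, node $i\in\{1,\dots,n\}$ chooses $x_{i,t}\in\mathcal K$. It obtains a subgradient $g_{i,t}$ of its loss $f_{i,t}$ at $x_{i,t}$, and then performs (1). The matrix $W$ is symmetric, doubly stochastic and supported on a connected graph. Its second largest singular value is $\sigma<1$. Put

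$$\bar g_t=\frac1n\sum_ig_{i,t},\qquad \bar z_t=\sum_{s\le t}\bar g_s .$$

In our algorithms, $x_{i,t}$ is a deterministic function of $z_{i,1},\dots,z_{i,t-1}$ alone. The horizon is not needed, and the losses may be chosen adaptively.

### 2.2 | Regret

Let $u$ minimise $\sum_{t\le T}\sum_if_{i,t}$ over $\mathcal K$. As in [1], the nominal regret and the global regret of node $j$ are

$$R(T)=\sum_{t\le T}\sum_i\big(f_{i,t}(x_{i,t})-f_{i,t}(u)\big),\qquad R^j(T)=\sum_{t\le T}\sum_i\big(f_{i,t}(x_{j,t})-f_{i,t}(u)\big).$$

The network error is $\delta_t=\operatorname{sp}(x_t)$, and its cumulative value is $\Gamma(T)=\sum_{t\le T}\delta_t$.

### 2.3 | Two signalling algorithms

The algorithms are stated in the normalised units introduced in Section 3. All nodes follow the same timetable, so we omit the node index. A *segment* is a run of rounds $t_0+1,\dots,t_0+N$, renumbered $s=1,\dots,N$. Within it, put $\hat z_s=z_{t_0+s}-z_{t_0}$. Fix $\gamma=1/100$.

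**Definition 1 (Learning phase).** $\mathrm{Learn}(b,\ell,N)$ lasts $N$ rounds, plays

$$x_s=\arg\min_{x\in\mathcal K}\ \langle\hat z_{s-1},x\rangle+\frac\gamma2\Big(\ell\|x-b\|^2+\sum_{\nu<s}\|x-x_\nu\|^2\Big),$$

and returns the mean of its decisions.

This is follow-the-approximate-leader [17] with private centres. The next procedure corrects its drift.

**Definition 2 (Slot).** Let $a,v\in\mathcal K$. Let $\psi\ge0$ be twice continuously differentiable with positive definite Hessian. $\mathrm{Slot}(a,v,m,\Lambda,\psi)$ lasts $2m$ rounds. With $v_s=a+\min\{1,(s-1)/m\}(v-a)$, it plays

$$x_s=\arg\min_{x\in\mathcal K}\ \langle\hat z_{s-1},x\rangle+\frac\Lambda2\|x-v_s\|^2+\psi(x-a) \tag{2}$$

and returns

$$q=\frac1m\sum_{s=m+1}^{2m}\Pi\big(v-\hat z_{s-1}/\Lambda\big).$$

Here $a$ is the node's private estimate, and $v$ is a rough reference on which the nodes nearly agree. The slot pulls the decision gently towards $v$. If the losses resist, the accumulated gradient records the displacement $a-v$, and $q$ recovers $a$ by a formula that does not contain $a$. If the losses do not resist, the decision moves, and strong convexity gives a negative term in the regret that pays for the failure.

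**ALGORITHM 1** Signalling with increasing gain

1. Input $r\ge1$, and set $a=0$. Repeat Steps 2–4 for epochs $k=1,2,\dots$
2. Set $m=4^k$. Let $J$ be the least positive integer with $4^Jr\ge m$, and set $p_J=0$.
3. For $h=J,\dots,1$, set $p_{h-1}=\mathrm{Slot}\big(a,p_h,m,\gamma m2^{-h},\frac{\gamma m}2\|\cdot\|^2\big)$.
4. Set $a=\mathrm{Learn}(p_0,m,4(k+1)m)$.

The second algorithm also rounds its references, so that different nodes can hold exactly the same one. It uses the rounding maps $v^0,\dots,v^d$ and weights $w^0,\dots,w^d$ of Lemma 5 below. Its constants are

$$L=8(d+1)^3,\quad Q=2(32L)^{20},\quad\theta=\frac1{16LQ},\quad H=10^6(d+1)LQ,\quad S=\frac{10^4(d+1)H}\theta,$$

and its penalty is

$$\psi_m(y)=H\big(\sqrt m\|y\|-\ln(1+\sqrt m\|y\|)\big).$$

A *schedule* consists of powers of four $1=\ell_0<\ell_1<\cdots$, with $\ell_1=4$, and a parent $\pi(k)\in\{0,\dots,k-1\}$ for each $k\ge1$.

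**ALGORITHM 2** Signalling with rounded references

1. Input a schedule, and set $a=b_0=0$. Repeat Steps 2–4 for epochs $k=1,2,\dots$
2. Set $\ell=\ell_k$, $J=J_k=\log_4(\ell_k/\ell_{\pi(k)})$ and $p_J=b_{\pi(k)}$. For $0\le h\le J$, put
$$m_h=\ell4^{-h},\qquad\epsilon_h=SQ^h/\sqrt\ell,\qquad\Lambda_h=H\sqrt{m_h}/(\theta\epsilon_h).$$
3. For levels $h=J,\dots,1$:
   - For $c=0,\dots,d$, set $q^c=\mathrm{Slot}\big(a,\Pi(\epsilon_hv^c(p_h/\epsilon_h)),m_h,\Lambda_h,\psi_{m_h}\big)$.
   - Let $\tilde q^c$ be the projection of $q^c$ onto the ball of radius $\epsilon_h$ about $q^0$.
   - Set $p_{h-1}=\sum_cw^c(p_h/\epsilon_h)\,\tilde q^c$.
4. Set $b_k=p_0$ and $a=\mathrm{Learn}(b_k,\ell_k,\ell_{k+1})$.

We use two schedules.

- **Schedule I** is for smooth losses with condition number $\kappa$. Here $\pi(k)=0$, and $\ell_{k+1}$ is the least power of four strictly above $\ell_k\max\{1,\ell_k^{1/10}/\kappa\}$.
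- **Schedule II** is for general losses. Here $\ell_k=4^k$, and $k-\pi(k)=J_k$ is the largest power of two dividing $k$.

## 3 | REGRET ANALYSIS

**Assumption 1.** The set $\mathcal K$ is compact and convex, contains $0$, and has diameter $D$.

**Assumption 2.** Each $f_{i,t}$ is $\mu$-strongly convex and $G$-Lipschitz on $\mathcal K$, and $\|g_{i,t}\|\le G$. After enlarging $G$ by a constant factor, we may suppose $G\ge\mu D$.

**Assumption 3.** For a known integer $\tau\ge1$, we have $\|z_{i,t}-\bar z_t\|\le\tau G$ for all $i,t$.

When the losses are also $\beta$-smooth, $g_{i,t}$ is the gradient and $\kappa=\beta/\mu\ge1$.

**Remark 1.** Protocol (1) satisfies Assumption 3 with $\tau=\lceil(1+\ln n)/(1-\sigma)\rceil$. Indeed, each row of $W^k-\frac1n\mathbf 1\mathbf 1^\top$ has $\ell_1$ norm at most $\min\{2,\sqrt n\sigma^k\}$, and these numbers sum to at most $\tau$ over $k\ge1$. The upper bounds use nothing else about (1). They therefore allow arbitrary bounded errors in the running sum, including those caused by delays.

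**Normalisation.** Hold each decision for $\tau$ rounds, and treat the block as one round with the averaged loss. Measure decisions in units of $G/\mu$ and losses in units of $G^2/\mu$. Then $\mu=G=\tau=1$ and $D\le1$. Returning to the original units multiplies regret by $\tau G^2/\mu$ and $\Gamma$ by $\tau G/\mu$. All proofs in this section use the normalised units.

For the analysis, complete the last block and the last epoch with the losses $\frac\mu2\|x-u\|^2$ and exact sums. This cannot decrease $\Gamma$ or either regret against $u$. Let $\bar k$ denote the last epoch.

### 3.1 | Auxiliary lemmas

Put $\operatorname{dist}(w)=\max_i\|w_i-u\|$ and $\rho_t=\operatorname{dist}(x_t)$. Fix a node $j$. The *linear regret* of a set of rounds is $\mathcal L=\sum\langle\bar g_t,x_{j,t}-u\rangle$, summed over that set. In any segment, Assumption 3 gives

$$\|\hat z_s-\hat z_{s-1}\|\le3,\qquad\operatorname{sp}(\hat z_s)\le4 .$$

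**Lemma 1.** Both $R(T)/n$ and $R^j(T)/n$ are at most

$$\mathcal L-\frac14\sum_t\rho_t^2+\sum_t\varphi(\delta_t),\qquad\varphi(\delta)=3\delta .$$

For $R^j(T)$ with smooth losses, one may take $\varphi(\delta)=\min\{3\delta,\kappa\delta^2\}$.

*Proof.* Omit $t$. Strong convexity and $\rho^2\le2\|x_i-u\|^2+2\delta^2$ give

$$f_i(x_i)-f_i(u)\le\langle g_i,x_j-u\rangle+\langle g_i,x_i-x_j\rangle-\rho^2/4+\delta^2/2 .$$

For the nominal regret, use $\langle g_i,x_i-x_j\rangle\le\delta$. For the global regret, use the fact that $f_i(x_j)-f_i(x_i)-\langle g_i,x_j-x_i\rangle$ is at most $2\delta$, and at most $\kappa\delta^2/2$ in the smooth case. Average over $i$ and sum over $t$. ∎

The next lemma shows that errors in the running sum cost only the path length.

**Lemma 2.** Suppose that, throughout a segment, node $j$ plays a minimiser $x_s$ of $\langle\hat z_{s-1},x\rangle+\phi(x)+\sum_{\nu<s}\chi_\nu(x)$ over $\mathcal K$, where $\phi\ge0$. With $V=\sum_{s<N}\|x_{s+1}-x_s\|$,

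$$\mathcal L\le\phi(u)+\sum_{s<N}\big(\chi_s(u)-\chi_s(x_{s+1})\big)+2V+3 .$$

*Proof.* Let $\hat g_s=\hat z_s-\hat z_{s-1}$. The standard be-the-leader induction gives

$$\sum_{s<N}\langle\hat g_s,x_{s+1}-u\rangle\le\phi(u)+\sum_{s<N}\big(\chi_s(u)-\chi_s(x_{s+1})\big).$$

We have $\bar g_s=\hat g_s+e_{s-1}-e_s$ with $\|e_s\|\le1$. By summation by parts, replacing $\hat g_s$ by $\bar g_s$ adds at most $V+2$. Replacing $x_{s+1}$ by $x_s$ adds at most $V$, and the last round adds at most 1. ∎

**Lemma 3.** If $\mathrm{Learn}(b,\ell,N)$ returns $a$, then

$$\mathcal L\le\frac\gamma2\Big(\ell\operatorname{dist}(b)^2+\sum_s\rho_s^2\Big)+\frac6\gamma\ln\Big(1+\frac N\ell\Big)+3,\qquad N\operatorname{dist}(a)^2\le\sum_s\rho_s^2 .$$

Moreover, $\operatorname{sp}(a)$ and every $\delta_s$ are at most $\operatorname{sp}(b)+4/(\gamma\ell)$.

*Proof.* The objective defining $x_{s+1}$ is $\gamma(\ell+s)$-strongly convex. Its newest term has gradient $\hat g_s$ at $x_s$, so $\|x_{s+1}-x_s\|\le3/(\gamma(\ell+s))$. Lemma 2 now gives the first bound, and Jensen's inequality gives the second.

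Put $A_s=(\ell b+\sum_{\nu\le s}x_\nu)/(\ell+s)$. Then $x_{s+1}=\Pi\big(A_s-\hat z_s/(\gamma(\ell+s))\big)$, so

$$\delta_{s+1}\le c_s:=\operatorname{sp}(A_s)+\frac4{\gamma(\ell+s)} .$$

It follows that $\operatorname{sp}(A_{s+1})\le\operatorname{sp}(A_s)+4/(\gamma(\ell+s)(\ell+s+1))$. Hence $c_s$ is non-increasing, which proves the last claim. ∎

**Lemma 4.** Consider a slot, and put $Y^2=\sum_{s\le2m}\rho_s^2$.

(a) The linear regret satisfies
$$\mathcal L\le\frac\Lambda2\|a-u\|^2+\psi(u-a)+\frac{\Lambda\|a-v\|}{\sqrt m}Y+2V+3 .$$

(b) The outputs of two nodes satisfy $\|q-q'\|\le\|v-v'\|+4/\Lambda$.

(c) Each node's output satisfies
$$\|q-u\|\le\frac Y{\sqrt m}+\frac1{m\Lambda}\sum_{s>m}\|\nabla\psi(x_s-a)\| .$$

(d) Let $x,x'$ solve (2) with data $(a,v,\hat z)$ and $(a',v',\hat z')$. Let $B$ be the mean Hessian of $\psi$ on the line segment from $x-a$ to $x'-a'$, with extreme eigenvalues $\lambda_-\le\lambda_+$. Then
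$$\|x-x'\|\le\sqrt{\lambda_+/\lambda_-}\,\|a-a'\|+\frac{\Lambda\|v-v'\|+\|\hat z-\hat z'\|}{\Lambda+\lambda_-}.$$

*Proof.* For (a), apply Lemma 2 with $\phi(x)=\frac\Lambda2\|x-a\|^2+\psi(x-a)$. Take $\chi_s(x)=\frac\Lambda m\langle a-v,x\rangle$ for $s\le m$ and $\chi_s=0$ afterwards, and use Cauchy–Schwarz.

Part (b) holds because $\Pi$ is non-expansive. So does (c), since optimality gives $x_s=\Pi\big(v-(\hat z_{s-1}+\nabla\psi(x_s-a))/\Lambda\big)$ for $s>m$.

For (d), put $M=B+\Lambda I$. Adding the two optimality conditions gives

$$\|x-x'\|_M^2\le\big\langle B(a-a')+\Lambda(v-v')-(\hat z-\hat z'),\,x-x'\big\rangle .$$

Apply Cauchy–Schwarz in the $M$-norm, together with $\|By\|_{M^{-1}}\le\sqrt{\lambda_+}\|y\|$ and $M\succeq(\Lambda+\lambda_-)I$. ∎

The remaining lemmas concern Algorithm 2. We begin with its rounding maps.

**Lemma 5.** There are maps $v^c:\mathbb R^d\to\mathbb R^d$ and weights $w^c\ge0$, for $c=0,\dots,d$, with $\sum_cw^c=1$, such that:

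(a) $\|v^c(p)-p\|\le1$, and $v^c$ is $L$-Lipschitz;

(b) $\sum_c|w^c(p)-w^c(p')|\le L\|p-p'\|$;

(c) if $w^c(p)>0$ and $\|p-p'\|\le1/L$, then $v^c(p')=v^c(p)$.

*Proof.* Let $\varsigma=1/(8(d+1))$, and call the points of $\mathbb Z+c/(d+1)$ the $c$-walls. Map each real number at distance at least $\varsigma$ from the $c$-walls to the midpoint of its cell, and interpolate linearly elsewhere. Applying this to each coordinate defines $v^c$. It is $1/(2\varsigma)$-Lipschitz and moves points by at most $\sqrt d/2$.

Let $\beta_c(p)$ be the least distance from a coordinate of $p$ to a $c$-wall. A coordinate is closer than $4\varsigma$ to the $c$-walls for at most one $c$. Hence $\beta_c(p)\ge4\varsigma$ for some $c$.

Take $w^c$ proportional to $(\beta_c-2\varsigma)_+$. These functions are 1-Lipschitz and have sum at least $2\varsigma$. Thus (b) holds with constant $(d+1)/\varsigma$, and (c) holds with radius $\varsigma$. Shrinking the construction by the factor $\sqrt d$ proves the lemma. ∎

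Fix an epoch. Let $\alpha=\operatorname{dist}(a)$ at its start, and define

$$X^2=1+\ell\alpha^2+\sum_{t\text{ in its slots}}\rho_t^2,\qquad P=\sqrt{m_J}\operatorname{dist}(p_J),\qquad E_h=m_h\operatorname{sp}(p_h).$$

The quantity $X^2$ is essentially this epoch's share of the negative term in Lemma 1. Let $h^*$ be the largest $h\in\{0,\dots,J\}$ with $(Q/2)^h\le X$, and put

$$U=(16LQ)^{h^*}\big(S+Q^{-J}E_J\big). \tag{3}$$

The next lemma says that levels above $h^*$ contract the disagreement, and that the other levels cannot enlarge it too much.

**Lemma 6.** For $1\le h\le J$,

$$\operatorname{dist}(p_{h-1})\le\theta\epsilon_h+X/\sqrt{m_h}. \tag{4}$$

Moreover,

$$E_h\le\frac{16Qm_h}{\Lambda_h}+Q^{h-J}E_J\quad(h\ge h^*),\qquad E_h\le2^{-h}U\quad(h\le h^*). \tag{5}$$

In particular, $\sqrt\ell\operatorname{dist}(b_k)\le S+2X$ and $\ell\operatorname{sp}(b_k)\le U$.

*Proof.* Since $\|\nabla\psi_m\|\le H\sqrt m$, Lemma 4(c) bounds each $\operatorname{dist}(q^c)$ by the right side of (4). The point $p_{h-1}$ lies in the convex hull of the $q^c$, which proves (4).

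Write $\Delta=\operatorname{sp}(p_h)$ and $\eta_h=m_h/\Lambda_h=(\theta S/H)(Q/2)^h$.

*Levels $h>h^*$.* Here $X\le\theta S(Q/2)^h=\theta\epsilon_h\sqrt{m_h}$. Every $q^c$ of every node is therefore within $2\theta\epsilon_h$ of $u$, and $\tilde q^c=q^c$. For two nodes,

$$p_{h-1}-p'_{h-1}=\sum_cw^c\,(q^c-q'^c)+\sum_c(w^c-w'^c)(q'^c-u).$$

Suppose $\Delta\le\epsilon_h/L$. By Lemma 5(c), the two nodes use the same reference in every slot with $w^c>0$. The first sum then has norm at most $4/\Lambda_h$, and the second at most $2\theta L\Delta$. If instead $\Delta>\epsilon_h/L$, then $\operatorname{sp}(p_{h-1})\le4\theta\epsilon_h\le4\theta L\Delta$. In both cases,

$$E_{h-1}\le E_h/Q+16\eta_h .$$

Since $32\eta_h=16Q\eta_{h-1}$, downward induction gives the first part of (5).

*Levels $h\le h^*$.* Lemma 4(b) gives $\operatorname{sp}(q^c)\le L\Delta+4/\Lambda_h$. The point $\tilde q^c$ is a 1-Lipschitz function of each of $q^c$ and $q^0$. Also $\|\tilde q^c-q^0\|\le\epsilon_h$, so the difference in weights contributes at most $L\Delta$. Thus $\operatorname{sp}(p_{h-1})\le3L\Delta+8/\Lambda_h$, that is,

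$$E_{h-1}\le12LE_h+32\eta_h .$$

Both $E_{h^*}$ and $32\eta_h$ are at most $\bar E=Q^{h^*}(S+Q^{-J}E_J)$. Hence $E_h\le(16L)^{h^*-h}\bar E\le2^{-h}U$. ∎

It remains to bound the cost of the slots themselves.

**Lemma 7.** During the slots of the epoch, $\delta_t\le\delta'_t+\delta''_t$ for non-negative numbers satisfying

$$\delta'_t\le3\ell^{1/4}\operatorname{sp}(a),\qquad\sum_t\delta'_t\le C_d\sqrt X\,\ell\operatorname{sp}(a), \tag{6}$$

$$\mathcal L+6\sum_t\delta''_t\le\gamma\big(X^2+4^{-J}P^2\big)+C_d\,(J+E_J+U). \tag{7}$$

*Proof.* For a round at level $h$, write $m=m_h$ and $\omega_t=1+\sqrt m(\rho_t+\alpha)$. Level $h$ has $2(d+1)m_h$ rounds, so the slots have at most $(d+1)\ell$ rounds in total. Using $\omega_t^2\le3(1+m\rho_t^2+m\alpha^2)$, we get

$$\Omega:=\sum_t\omega_t^2/m\le6(d+1)(J+X^2). \tag{8}$$

The Hessian of $\psi_m$ at $y$ has radial eigenvalue $Hm/(1+\sqrt m\|y\|)^2$ and tangential eigenvalue $Hm/(1+\sqrt m\|y\|)$. For two nodes at round $t$, Lemma 4(d) therefore applies with $\lambda_-\ge Hm/\omega_t^2$ and $\lambda_+/\lambda_-\le\omega_t$. Since $\operatorname{sp}(v_s)\le\operatorname{sp}(a)+LE_h/m$, we may take

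$$\delta'_t=2\sqrt{\omega_t}\operatorname{sp}(a),\qquad\delta''_t=\frac{\Lambda_hLE_h/m+4}{\Lambda_h+Hm/\omega_t^2}.$$

The first part of (6) follows from $\omega_t\le2\sqrt\ell$. The second follows from $\sqrt{\omega_t}\le1+(\ell\rho_t^2)^{1/4}+\sqrt X$ and Hölder's inequality.

By (5), $\delta''_t$ is at most $20LQ\,\omega_t^2/(Hm)$ plus a remainder. The remainder is $LQ^{h-J}E_J/m$ when $h>h^*$, and $L2^{-h}U/m$ otherwise. Hence

$$\sum_t\delta''_t\le20LQ\,\Omega/H+C_d(E_J+U). \tag{9}$$

Next, apply Lemma 4(d) to consecutive decisions of node $j$ in one slot. This gives $V\le1+\frac6H\sum\omega_t^2/m$, summed over that slot. The terms $2V+3$ of Lemma 4(a) therefore total at most $12\Omega/H+C_dJ$.

For the other terms, (4) and $\sqrt{m_h}\,\epsilon_h=S(Q/2)^h$ give

$$\frac{\Lambda_h\alpha^2}2\le\frac{H(2Q)^{-h}}{2\theta S}X^2,\qquad\psi_m(u-a)\le H2^{-h}X,$$

$$\frac{\Lambda_h\|a-v\|}{\sqrt m}=\frac H\theta\cdot\frac{\|a-v\|}{\epsilon_h}\le\frac H\theta\Big(2+\frac{3X+P\,\mathbf 1_{h=J}}{S\,(Q/2)^h}\Big).$$

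Each slot has $Y\le X$, and the sum of $Y$ over the slots is at most $\sqrt{(d+1)J}\,X$. By the choice of $S$,

$$\mathcal L\le10^{-4}\big(4X^2+4^{-J}P^2\big)+C_d\sqrt J\,X+12\Omega/H+C_dJ .$$

Add six times (9). By (8) and the choice of $H$, the multiples of $\Omega$ total at most $10^{-3}(J+X^2)$. Young's inequality applied to $C_d\sqrt JX$ now gives (7). ∎

### 3.2 | Regret bounds

**Theorem 1.** Suppose Assumptions 1–3 hold and the losses are $\beta$-smooth. For every $r\ge1$, every $T\ge4$ and every node $j$, Algorithm 1 satisfies

$$R^j(T)\le Cn\tau\frac{G^2}\mu\Big(r\log T+\Big(1+\frac\kappa r\Big)\log^2T\Big),\qquad\Gamma(T)\le C\frac G\mu\Big(\sqrt{\frac{\tau T\log T}r}+\tau\log^2T\Big).$$

In particular, $r=\kappa$ gives global regret $O\big(n\tau(G^2/\mu)(\log^2T+\kappa\log T)\big)$ in every dimension.

*Proof.* Fix epoch $k$. Let $\alpha=\operatorname{dist}(a)$, let $Y_h$ be the value of $Y$ for slot $h$, and put $Z_h=Y_h+\sqrt m\,\alpha$. Lemma 4(c) gives

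$$\operatorname{dist}(p_{h-1})+\alpha\le(2^h+1)Z_h/\sqrt m .$$

In Lemma 4(a), the first two terms total at most $\gamma Z_h^2$. The third is at most $3\gamma Z_{h+1}Z_h$ for $h<J$, and at most $\gamma\sqrt r\,Z_J$ for $h=J$. Lemma 4(d) gives $V\le1+6/\gamma$. Also $m\operatorname{dist}(p_0)^2\le9Z_1^2$. Using Lemma 3 and $J\le k$, the linear regret of the epoch is at most

$$9\gamma\sum_hZ_h^2+\frac\gamma2\sum_{t\text{ in Learn}}\rho_t^2+C(r+k).$$

Now $\sum_hZ_h^2\le2\sum_hY_h^2+2km\alpha^2$. By Lemma 3, $km\alpha^2$ is at most the sum of $\rho_t^2$ over the preceding learning phase, and it is at most 4 when $k=1$. Since $18.5\gamma<1/4$, summing over epochs gives

$$\mathcal L-\frac14\sum_t\rho_t^2\le C\big(r\bar k+\bar k^2\big).$$

Lemma 4(b) gives $\operatorname{sp}(p_h)\le C2^J/m\le C\big((rm)^{-1/2}+m^{-1}\big)$. By Lemmas 3 and 4(d), every $\delta_t$ of the epoch obeys a bound of the same form. The epoch has at most $10km$ rounds, so it contributes at most $Ck(\sqrt{m/r}+1)$ to $\Gamma$.

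The epoch's contribution to $\sum\varphi(\delta_t)$ is at most $Ck$ if $m\le r$, and at most $Ck\kappa/r$ otherwise. Finally, the learning phase before the last epoch has $\bar k4^{\bar k}$ rounds, so $\bar k4^{\bar k}\le\max\{4,T\}$. Sum over $k$ and apply Lemma 1. ∎

**Theorem 2.** Suppose Assumptions 1–3 hold, and let $T\ge4$.

(a) If the losses are $\beta$-smooth, Algorithm 2 with Schedule I satisfies, for every $j$,
$$R^j(T)\le C_d\,n\tau\frac{G^2}\mu\big(\log T+\log^2\kappa\big).$$

(b) Without smoothness, Algorithm 2 with Schedule II satisfies, for every $j$,
$$\max\{R(T),R^j(T)\}\le C_d\,n\tau\frac{G^2}\mu\log T\,\log\log T .$$

*Proof.* Attach the epoch index to $X,P,U$ and $h^*$. Put $U_0=0$ and $\mathcal X=\sum_{k\le\bar k}X_k^2$. In epoch $k$ we have $m_J=\ell_{\pi(k)}$, so Lemma 6 gives $E_J\le U_{\pi(k)}$.

*Step 1: the network error caused by a learning phase.* By Lemmas 3 and 6, the network error during learning phase $k$ is at most $CU_k/\ell_k$. The same bound holds for $\operatorname{sp}(a)$ in epoch $k+1$. We claim that

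$$\varphi(\delta)\le C_d\,\delta\,\ell_k/\ell_{k+1} \tag{10}$$

for every $\delta=\delta_t$ in learning phase $k$, and for every $\delta=\delta'_t$ in epoch $k+1$.

This is immediate for Schedule II. For Schedule I, we have $E_J=0$ and $16LQ\le(Q/2)^{5/4}$, so

$$U_k\le SX_k^{5/4}. \tag{11}$$

Since $X_k^2\le C_d\ell_k$, this gives $U_k/\ell_k\le C_d\ell_k^{-3/8}$. By (6) and $\ell_{k+1}\le4\ell_k^{11/10}$, all the values $\delta$ in question are at most $C_d\ell_k^{-1/10}$. Hence $\varphi(\delta)\le C_d\,\delta\min\{1,\kappa\ell_k^{-1/10}\}$, which implies (10).

Consequently, the sum of $\varphi(\delta_t)$ over learning phase $k$ is at most $C_dU_k$. The sum of $\varphi(\delta'_t)$ over epoch $k$ is at most $C_d\sqrt{X_k}\,U_{k-1}$.

*Step 2: summing the epochs.* Lemma 3 gives $\mathcal X\le\bar k+4+\sum_t\rho_t^2$. We have $P_k\le1$ if $\pi(k)=0$, and $P_k\le S+2X_{\pi(k)}$ otherwise. Epochs with the same parent have distinct values of $J_k$. Therefore

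$$\sum_k4^{-J_k}P_k^2\le3\mathcal X+C_d\bar k,\qquad\frac12\sum_k\ell_k\operatorname{dist}(b_k)^2\le4\mathcal X+C_d\bar k .$$

We also have $\varphi(\delta'+\delta'')\le4\varphi(\delta')+6\delta''$ and $\ln(1+\ell_{k+1}/\ell_k)\le CJ_k$. Combine these facts with Lemmas 1, 3 and 7. Since $8.5\gamma<1/8$, the regret divided by $n$ is at most

$$-\frac{\mathcal X}8+C_d\sum_{k\le\bar k}\Big(J_k+U_k+U_{\pi(k)}+\sqrt{X_k}\,U_{k-1}\Big). \tag{12}$$

*Step 3: disagreement grows more slowly than the negative term.* We show that

$$\sum_kU_k^{8/5}\le C_d\,\mathcal X. \tag{13}$$

For Schedule I this follows from (11). For Schedule II, put $A_k=(16LQ)^{h_k^*}$. Let $k_0=k,\ k_1=\pi(k_0),\dots$ be the chain of positive ancestors of $k$. Unrolling (3) gives

$$U_k\le S\sum_iA_{k_i}\prod_{\nu<i}A_{k_\nu}Q^{-J_{k_\nu}} .$$

Fix $i$ and put $h=\max_{\nu\le i}h^*_{k_\nu}$. The depths $J=J_{k_\nu}$, for $\nu<i$, are distinct powers of two with sum $k-k_i$.

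- A factor with $J>2h$ is at most $(16L/Q)^{J/2}\le2^{-J}$.
- A factor with $J\le2h$ is at most $2^{-J}(32L)^J$, because $h^*\le J$. These depths sum to at most $4h$.

Since $16LQ(32L)^4=(Q/2)^{5/4}$, the $i$th term is at most

$$2^{k_i-k}(Q/2)^{5h/4}\le2^{k_i-k}\max_{k_i\le k'\le k}X_{k'}^{5/4}.$$

It follows that $U_k\le2S\sum_{k'\le k}2^{k'-k}X_{k'}^{5/4}$. Young's convolution inequality gives (13).

*Step 4: conclusion.* An epoch $k\ge1$ is the parent of at most $\log J_k$ epochs. Put $\mathcal J=\sum_{k\le\bar k}J_k$. By (13) and Hölder's inequality,

$$\sum_k(U_k+U_{\pi(k)})\le\sum_k(1+\log J_k)U_k\le C_d\mathcal X^{5/8}\mathcal J^{3/8},\qquad\sum_k\sqrt{X_k}\,U_{k-1}\le C_d\mathcal X^{7/8}\mathcal J^{1/8}.$$

By Young's inequality, (12) is at most $C_d\mathcal J$.

It remains to bound $\mathcal J$, using $\ell_{\bar k}\le\max\{4,T\}$. In Schedule I, $J_k=\log_4\ell_k$. The epochs with $\ell_k\le\kappa^{20}$ contribute $O(\log^2\kappa)$. After them, $J_{k+1}\ge\frac{21}{20}J_k$, so the remaining epochs contribute $O(\log T)$. In Schedule II, each power of two contributes at most $\bar k$. Thus $\mathcal J\le\bar k(1+\log\bar k)$, with $\bar k=O(\log T)$. ∎

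**Remark 2.** The order $\log T$ in part (a) is optimal. If all nodes receive the same losses, the $\Omega(\log T)$ lower bound for one learner with smooth, strongly convex losses applies [18]. By Remark 1, the network enters our bounds only through the factor $n(1+\ln n)/(1-\sigma)$. The polynomial $C_d$ has very high degree, and we have not tried to reduce it.

## 4 | LIMITS OF GRADIENT-ONLY GOSSIP

This section uses the original units.

### 4.1 | Private regularisation alone

Let $\mathcal K=[-1,1]$ and $x_{i,1}=0$, and fix $T_0>0$. Suppose that $x_{i,t+1}$ minimises

$$z_{i,t}x+\frac\mu2\Big(T_0x^2+\sum_{s\le t}(x-x_{i,s})^2\Big).$$

Let $\xi$ be a small eigenvector of $W$ with eigenvalue $\lambda\in(0,1)$. Take $f_{i,t}(x)=g_{i,t}x+\frac\mu2(x-x_{i,t})^2$, where $g_{i,1}=\xi_i$ and all later $g_{i,t}$ are zero.

Then $z_{i,t}=\lambda^t\xi_i$ for $t\ge1$, the constraint is inactive, and $x_{i,t+1}=x_{i,t}-(z_{i,t}-z_{i,t-1})/(\mu(T_0+t))$. Hence

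$$x_{i,t}\longrightarrow-\frac{\xi_i}\mu\sum_{s\ge1}\frac{\lambda^s}{(T_0+s)(T_0+s+1)} .$$

Since $\sum_ix_{i,t}=0$, node $j$ pays $n\mu x_{j,t}^2/2$ more than the point 0 at round $t$. Its global regret is therefore linear whenever $\xi_j\ne0$.

### 4.2 | Regret against network error

We now allow any deterministic rule. A node may use $W$, $T$, its own past loss functions, and all past messages $y_{j,s}=z_{j,s-1}+g_{j,s}$ of itself and its neighbours.

**Theorem 3.** Let $\mathcal K=[0,D]$ and $G\ge3\mu D$, and let the graph have diameter $\Delta_{\mathcal G}\ge3$. Let $0<R\le\mu D^2T/32$. Suppose a rule guarantees $\max_jR^j(T)\le nR$ and $\Gamma(T)\le\Gamma$ for all $G$-Lipschitz quadratic losses with second derivative $\mu$. Then

$$\Gamma\ge\frac{DT}{4N},\qquad N=\left\lceil\frac{6\sqrt{2\mu RT}}{(\Delta_{\mathcal G}-2)G}\right\rceil .$$

*Proof.* Choose nodes $A,B$ at distance $\Delta_{\mathcal G}$. A truncated affine function of the distance from $A$ gives numbers $\vartheta_i\in[0,1]$ with the following properties. They equal 0 at $A$ and its neighbours, equal 1 at $B$ and its neighbours, and change by at most $1/(\Delta_{\mathcal G}-2)$ along an edge.

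Call two real sequences $\zeta,\zeta'$ *adjacent* if they start at 0, have increments of size at most $G/3$, and satisfy $\|\zeta-\zeta'\|_\infty\le(\Delta_{\mathcal G}-2)G/3$. For such a pair, define

$$y_{i,t}=(1-\vartheta_i)\zeta_t+\vartheta_i\zeta'_t,\qquad g_{i,t}=y_{i,t}-\sum_jW_{ij}y_{j,t-1},\qquad f_{i,t}(x)=g_{i,t}x+\frac\mu2(x-x_{i,t})^2 .$$

Then $|g_{i,t}|\le2G/3$, so the losses are admissible. They can be fixed in advance because the rule is deterministic. The messages of (1) are exactly the $y_{i,t}$.

By induction, the decisions of $A$ form a sequence $x_A(\zeta)$ that depends only on $\zeta$. Likewise, those of $B$ form a sequence $x_B(\zeta')$. The guarantee gives $\|x_A(\zeta)-x_B(\zeta')\|_1\le\Gamma$. Applying it also to the pair $(\zeta',\zeta')$, we obtain

$$\|x_A(\zeta)-x_A(\zeta')\|_1\le2\Gamma. \tag{14}$$

For $u\in\{0,D\}$, construct $\zeta^u$ round by round. Use the pair $(\zeta^u,\zeta^u)$ and the increments $\mu(\bar x_t-u)$, where $\bar x_t$ is the mean decision. The mean loss is then $\frac\mu2(x-u)^2$ plus a constant. The regret guarantee and Cauchy–Schwarz give, for every $j$,

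$$\sum_t|x_{j,t}-u|\le\sqrt{2RT/\mu}\le DT/4 .$$

It follows that $\|\zeta^u\|_\infty\le\sqrt{2\mu RT}$ and $\|x_A(\zeta^0)-x_A(\zeta^D)\|_1\ge DT/2$. Divide the line segment from $\zeta^0$ to $\zeta^D$ into $N$ equal parts. Consecutive points are adjacent, so (14) gives $DT/2\le2N\Gamma$. ∎

**Remark 3.** Fix the network and $G,\mu,D$ as in Theorem 3. That theorem gives $\Gamma=\Omega(\sqrt{T/R})$. Theorem 1, with $r$ proportional to $R/\log T$, gives $\Gamma=O(\sqrt{T/R}\,\log T)$ for $R$ between a constant multiple of $\log^2T$ and $T/\log^2T$. The trade-off is thus determined up to one logarithm.

In particular, logarithmic regret forces $\Gamma(T)=\Omega(\sqrt{T/\log T})$ on some input. The summable network error in Lemma 3 of [1] and the regret in Theorem 2 of [1] therefore cannot both hold for any deterministic rule based on (1). Algorithm 2 does disagree widely on some inputs, and on those inputs the negative term in (12) pays for it.

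## 5 | CONCLUSION

Gossiping gradients alone suffices for the optimal $O(\log T)$ global regret under the assumptions of [1]. It also suffices for both regrets to be within a factor $O(\log\log T)$ of the optimal order without smoothness. What this protocol cannot provide together with low regret is fast worst-case consensus.

These results concern information. Our rules solve a strongly convex problem over $\mathcal K$ at each update, so they are not projection-free, and we make no claim about their practical performance. It remains open whether the factor $\log\log T$ can be removed, and whether Theorem 2 holds with constants independent of the dimension.

## REFERENCES

1. Shen, X., Li, D., Fang, R., Dong, Q.: A conditional gradient algorithm for distributed online optimization in networks. IET Control Theory Appl. 15, 570–579 (2021)
2. Duchi, J.C., Agarwal, A., Wainwright, M.J.: Dual averaging for distributed optimization: convergence analysis and network scaling. IEEE Trans. Autom. Control 57, 592–606 (2012)
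3. Hosseini, S., Chapman, A., Mesbahi, M.: Online distributed optimization via dual averaging. IEEE Conference on Decision and Control (2013)
4. Zhang, W., et al.: Projection-free distributed online learning in networks. International Conference on Machine Learning, 4054–4062 (2017)
5. Yan, F., et al.: Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. IEEE Trans. Knowl. Data Eng. 25, 2483–2493 (2013)
6. Tsianos, K.I., Rabbat, M.G.: Distributed strongly convex optimization. arXiv:1207.3031 (2012)
7. Wan, Y., et al.: Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173 (2024)
8. Yang, S., et al.: Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334 (2026)
9. Ahn, K., et al.: Reproducibility in optimization: theoretical framework and limits. arXiv:2202.04598 (2022)
10. Witsenhausen, H.S.: A counterexample in stochastic optimum control. SIAM J. Control 6, 131–147 (1968)
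11. Schalkwijk, J.P.M., Kailath, T.: A coding scheme for additive noise channels with feedback, Part I. IEEE Trans. Inf. Theory 12, 172–182 (1966)
12. Allen-Zhu, Z.: How to make the gradients small stochastically. Advances in Neural Information Processing Systems (2018)
13. Ben-Yishai, A., Shayevitz, O.: Interactive schemes for the AWGN channel with noisy feedback. IEEE Trans. Inf. Theory 63 (2017)
14. Ilchmann, A., Ryan, E.P., Sangwin, C.J.: Tracking with prescribed transient behaviour. ESAIM Control Optim. Calc. Var. 7, 471–493 (2002)
15. Chan, T.M.: Approximate nearest neighbor queries revisited. Discrete Comput. Geom. 20, 359–373 (1998)
16. Fischer, M.J., Lynch, N.A.: A lower bound for the time to assure interactive consistency. Inf. Process. Lett. 14, 183–186 (1982)
17. Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Mach. Learn. 69, 169–192 (2007)
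18. Hazan, E., Kale, S.: Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. J. Mach. Learn. Res. 15, 2489–2512 (2014)
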